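# A short proof of the bounds for relaxed minimum Frobenius norm models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwertner and Sobral obtained explicit bounds for minimum Frobenius norm quadratic models built from inexact function values on a $\Lambda$-poised set. We prove their results, under the same hypotheses and with smaller constants, from one interpolation identity and two central differences. The usual order of the argument is reversed: the values of the model are estimated first, and its derivatives are read from these values. For $p+1$ points in $\mathbb R^n$, the error constants drop from order $\Lambda^2p^{5/2}n^{3/2}$ to order $\Lambda p$.

**Keywords:** Derivative-free optimization, Minimum Frobenius norm, Inexact interpolation, Error bounds

## 1 Introduction

A model-based derivative-free method replaces $f:\mathbb R^n\to\mathbb R$ by a polynomial $\mathrm m$ fitted on a set $\mathcal Y=\{y^0,\dots,y^p\}$, contained in the ball of center $y^0$ and radius $\delta$. With inexact data, one only asks that

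$$|\mathrm m(y^j)-f(y^j)|\le\kappa\delta^2,\qquad j=0,\dots,p. \tag{1}$$

Complexity analysis then needs explicit bounds on the Hessian $\mathbf H$ of the model and on its errors.

Determined models satisfying (1) were studied in [8]. Schwertner and Sobral [7] treated minimum Frobenius norm models on $\Lambda$-poised sets. Their main results [7, Theorems 3.10 and 3.11] are

$$\|\mathbf H\|\le\Big(\kappa+\frac L2\Big)\frac{4\Lambda(p+1)\sqrt{2(q+1)}}{c(\delta_{\max})^2},\qquad \|\hat{\mathbf L}_s^\dagger\|\le\Lambda\sqrt{2(n+1)}\,(p+1). \tag{2}$$

Here $L$ is a Lipschitz constant of $\nabla f$, $q=(n^2+3n)/2$, $\delta\le\delta_{\max}$, $c(\delta_{\max})=\min\{1,1/\delta_{\max},1/\delta_{\max}^2\}$, and $\hat{\mathbf L}_s$ is the matrix of scaled sample directions. The first bound is proved, following [2, Theorem 5.7], by estimating the monomial coefficients of every Lagrange polynomial. The second uses block elimination, a singular value decomposition and another coefficient estimate. Error bounds are then obtained by inserting (2) into a general theorem on quadratic models.

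Later treatments, for exact data, also bound the Hessian first. Roberts [5], who allows convex constraints, combines a Hessian estimate with a reduction to linear regression. Chen, Hare and Roberts [1, Theorems 17, 19 and 20], following [6], bound the Hessian through the inverse of a KKT matrix and insert the result into an error estimate involving a pseudo-inverse.

This note offers:

- a proof of (2) that needs no coefficient estimates, no derivatives of Lagrange polynomials, no norm of an inverse KKT matrix and no invariance of poisedness under shifts or scaling;
- error bounds that come from the same few lines, without any theorem on general quadratic or regression models, and that are linear in $\Lambda$ and $p$.

The ingredients are known. Subtracting the Taylor polynomial is done in [2, 7]. Lemma 3.3 is a standard property of Lagrange polynomials, see [2, Section 5.3], [4] and [5, Section 4], and we reprove it. Estimate (9) is Lebesgue's classical inequality, which was used for linear models in [3, Lemma 4.3] and [5, Lemma 3.3]. Theorem 3.5 rests on the observation behind [2, p. 83] and [5, Lemma 4.2]. To our recollection, Hessian estimates of order $p\Lambda L$ for exact data also appear in [5, 6], so we do not claim that order as new. The simplification consists in applying Lebesgue's inequality to the quadratic model itself, before anything is known about its Hessian.

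Section 2 collects the assumptions and the one fact about determined models that we use. Section 3 contains the proofs, with the main results in Section 3.1. Section 4 compares the constants.

We write $B=\overline B(y^0,\delta)$ for the closed ball and always assume $\mathcal Y\subset B$. The symbol $\|\cdot\|$ denotes the Euclidean norm or the induced matrix norm, and $\dagger$ denotes the Moore–Penrose pseudo-inverse.

## 2 Determined models

The following hypotheses, taken from [7], hold throughout.

**Assumption 2.1.** The function $f$ has an $L$-Lipschitz gradient on an open set containing $B$.

**Assumption 2.2.** The model $\mathrm m$ has degree at most two and satisfies (1) for some $\kappa\ge0$.

Let $T(x)=f(y^0)+\nabla f(y^0)^T(x-y^0)$. Assumption 2.1 and integration along the segment from $y^0$ to $x$ give

$$\|\nabla f(x)-\nabla T(x)\|\le L\delta,\qquad |f(x)-T(x)|\le\tfrac12L\delta^2,\qquad x\in B. \tag{3}$$

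We need only one determined interpolation problem. On a diameter of $B$, a quadratic is fixed by its values at the center and at the two ends. Explicitly, if $r$ has degree at most two and $\|u\|=1$, expansion about $y^0$ gives

$$\begin{aligned}
2\delta\,u^T\nabla r(y^0)&=r(y^0+\delta u)-r(y^0-\delta u),\\
\delta^2\,u^T(\nabla^2r)\,u&=r(y^0+\delta u)-2r(y^0)+r(y^0-\delta u).
\end{aligned} \tag{4}$$

## 3 Underdetermined models

Now let $n<p<q$, and let $\hat{\mathbf L}_s\in\mathbb R^{p\times n}$ have rows $(y^j-y^0)^T/\delta$, $j=1,\dots,p$. We first prove the general estimate [7, Theorem 3.3] by the standard argument (compare [2, Theorem 5.4]). It is included so that every theorem of [7] on underdetermined models is covered. The proofs in Section 3.1 do not use it.

**Theorem 3.1.** *Suppose that $\hat{\mathbf L}_s$ has rank $n$, $\|\hat{\mathbf L}_s^\dagger\|\le\kappa_s$ and $\|\mathbf H\|\le\kappa_H$. Put $C=2\kappa_s\sqrt p\,(L+\kappa+\frac34\kappa_H)$. Then, for all $x\in B$,*

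$$\|\nabla f(x)-\nabla\mathrm m(x)\|\le C\delta,\qquad |f(x)-\mathrm m(x)|\le\big(\tfrac12(L+\kappa_H)+\kappa+C\big)\delta^2.$$

*Proof.* The gradient of $e=f-\mathrm m$ is Lipschitz with constant $N=L+\kappa_H$. With $g=\nabla e(y^0)$, we therefore have

$$|e(x)-e(y^0)-g^T(x-y^0)|\le\tfrac12N\delta^2,\qquad x\in B.$$

Taking $x=y^j$ and using (1) bounds each entry of $\hat{\mathbf L}_sg$ in absolute value by $(2\kappa+N/2)\delta$. Hence $\|g\|\le\kappa_s\sqrt p\,(2\kappa+N/2)\delta$. The rows of $\hat{\mathbf L}_s$ have norm at most one, so $1\le\|\hat{\mathbf L}_s^\dagger\|\|\hat{\mathbf L}_s\|\le\kappa_s\sqrt p$. Thus

$$\|\nabla e(x)\|\le\|g\|+N\delta\le\kappa_s\sqrt p\,(2\kappa+\tfrac32N)\delta\le C\delta.$$

Finally, $|e(x)|\le\kappa\delta^2+\|g\|\delta+N\delta^2/2$ and $\|g\|\le C\delta$. ∎

### 3.1 Minimum Frobenius norm models

Split the natural basis into the column vectors

$$\overline\phi_L(x)=(1,x_1,\dots,x_n)^T,\qquad \overline\phi_Q(x)=(\tfrac12x_1^2,x_1x_2,\dots,\tfrac12x_n^2)^T.$$

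Let $\mathbf M_L$ and $\mathbf M_Q$ have rows $\overline\phi_L(y^j)^T$ and $\overline\phi_Q(y^j)^T$, $j=0,\dots,p$. The set $\mathcal Y$ is *poised* in the minimum Frobenius norm sense if the symmetric matrix

$$\mathbf F=\begin{bmatrix}\mathbf M_Q\mathbf M_Q^T&\mathbf M_L\\ \mathbf M_L^T&0\end{bmatrix}$$

is nonsingular. Given data $\gamma\in\mathbb R^{p+1}$, the model is $\mathrm m=\alpha_L^T\overline\phi_L+\alpha_Q^T\overline\phi_Q$, where $(\alpha_L,\alpha_Q)$ solves

$$\min\ \tfrac12\|\alpha_Q\|^2\quad\text{s.t.}\quad\mathbf M_L\alpha_L+\mathbf M_Q\alpha_Q=\gamma.$$

With a multiplier $\mu$, the optimality conditions read

$$\alpha_Q=\mathbf M_Q^T\mu,\qquad \mathbf F\begin{bmatrix}\mu\\ \alpha_L\end{bmatrix}=\begin{bmatrix}\gamma\\0\end{bmatrix}. \tag{5}$$

In particular, $\mathrm m$ is linear in $\gamma$. It is therefore the relaxed model $\sum_j\gamma_j\ell_j$ of [7], where the Lagrange polynomials $\ell_j$ are the models of the canonical vectors. Assumption 2.2 says that $|\gamma_j-f(y^j)|\le\kappa\delta^2$.

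**Definition 3.2** ([7, Definition 3.9]). A poised set $\mathcal Y$ is *$\Lambda$-poised in $B$* if $\|\lambda(x)\|_\infty\le\Lambda$ for all $x\in B$, where $\lambda(x)=(\lambda_0(x),\dots,\lambda_p(x))^T$ solves

$$\min\ \tfrac12\|\mathbf M_Q^T\lambda-\overline\phi_Q(x)\|^2\quad\text{s.t.}\quad\mathbf M_L^T\lambda=\overline\phi_L(x).$$

With a multiplier $\nu$, the optimality conditions of this problem read

$$\mathbf F\begin{bmatrix}\lambda(x)\\ \nu\end{bmatrix}=\begin{bmatrix}\mathbf M_Q\overline\phi_Q(x)\\ \overline\phi_L(x)\end{bmatrix}. \tag{6}$$

The next lemma is all that we need to know about the two problems.

**Lemma 3.3.** *Let $\mathcal Y$ be poised. If $r$ is a minimum Frobenius norm model, an affine function, or the difference of the two, then*

$$r(x)=\sum_{j=0}^p\lambda_j(x)\,r(y^j),\qquad x\in B. \tag{7}$$

*Proof.* For affine functions, (7) is the constraint $\mathbf M_L^T\lambda(x)=\overline\phi_L(x)$. For a model $\mathrm m$, equations (5) and (6) and the symmetry of $\mathbf F$ give

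$$\mathrm m(x)=\mu^T\mathbf M_Q\overline\phi_Q(x)+\alpha_L^T\overline\phi_L(x)=\begin{bmatrix}\mu\\ \alpha_L\end{bmatrix}^T\mathbf F\begin{bmatrix}\lambda(x)\\ \nu\end{bmatrix}=\gamma^T\lambda(x),$$

and $\gamma_j=\mathrm m(y^j)$. The last case follows by subtraction. ∎

The two main theorems follow by choosing $r$.

**Theorem 3.4.** *Let $\mathcal Y$ be $\Lambda$-poised in $B$, let $\mathrm m$ be a minimum Frobenius norm model, and let Assumptions 2.1 and 2.2 hold. Put $K=(p+1)\Lambda(\kappa+L/2)$. Then, for all $x\in B$,*

$$\begin{aligned}
\|\mathbf H\|&\le2K+2\kappa,\\
|f(x)-\mathrm m(x)|&\le(K+L/2)\,\delta^2,\\
\|\nabla f(x)-\nabla\mathrm m(x)\|&\le(3K+2\kappa+L)\,\delta.
\end{aligned} \tag{8}$$

*Proof.* Take $r=\mathrm m-T$, whose Hessian is $\mathbf H$. By (1) and (3), we have $|r(y^j)|\le(\kappa+L/2)\delta^2$ for all $j$, and $|r(y^0)|\le\kappa\delta^2$. So (7) gives

$$|r(x)|\le K\delta^2,\qquad x\in B. \tag{9}$$

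Insert these bounds in (4) and maximize over unit vectors $u$. Since $\mathbf H$ is symmetric, this yields

$$\|\nabla r(y^0)\|\le K\delta,\qquad\|\mathbf H\|\le2K+2\kappa.$$

Hence $\|\nabla r(x)\|\le\|\nabla r(y^0)\|+\|\mathbf H\|\delta\le(3K+2\kappa)\delta$ on $B$. Both error bounds now follow from $f-\mathrm m=(f-T)-r$ and (3). ∎

**Theorem 3.5.** *If $\mathcal Y$ is $\Lambda$-poised in $B$, then $\hat{\mathbf L}_s$ has rank $n$ and $\|\hat{\mathbf L}_s^\dagger\|\le\Lambda\sqrt p$.*

*Proof.* Let $\|u\|=1$. Apply (7) to $r(x)=u^T(x-y^0)/\delta$ at $x=y^0+\delta u$. By the Cauchy–Schwarz inequality,

$$1=\sum_{j=1}^p\lambda_j(x)\,(\hat{\mathbf L}_su)_j\le\Lambda\sqrt p\,\|\hat{\mathbf L}_su\|.$$

Thus $\hat{\mathbf L}_s$ is injective, and $\|\hat{\mathbf L}_s^\dagger\|=1/\min_{\|u\|=1}\|\hat{\mathbf L}_su\|\le\Lambda\sqrt p$. ∎

**Remark 3.6** (The bounds of [7] follow). Taking $r=1$ in (7) shows that $(p+1)\Lambda\ge1$, so $\kappa+L/2\le K$. The three constants in (8) are therefore at most $4K$, $2K$ and $5K$, respectively.

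The first bound in (2) equals $4K\sqrt{2(q+1)}/c(\delta_{\max})^2$, which is at least $4K$ because $c(\delta_{\max})\le1$. The second is at least $(p+1)\Lambda\ge\Lambda\sqrt p$. This proves (2).

The error bounds in [7, Table 1] are those of Theorem 3.1 with $\kappa_H$ and $\kappa_s$ taken from (2). Since then $\kappa_H\ge4K$ and $\kappa_s\ge1$, both constants are at least $\frac32\kappa_s\sqrt p\,\kappa_H\ge6K$. Hence these bounds also follow from (8).

**Remark 3.7** (Sharpness). The following example, which is not needed for the proofs above, shows that the coefficients of $K$ in the first two lines of (8) cannot be reduced.

Let $n$ be even, $p=n+1$ and $\delta=1$. For $0<t\le1/\sqrt n$, take $y^j=tz^j$, where

$$z^0=0,\qquad z^i=e_i\quad(1\le i\le n),\qquad z^{n+1}=\sum_{i=1}^n(-1)^ie_i,$$

and the $e_i$ are the canonical vectors. Then $\mathbf M_L$ has full column rank, and the kernel of $\mathbf M_L^T$ is spanned by the vector $w$ with $w_j=(-1)^j$. Also $\mathbf M_Q^Tw=t^2b$, where $b$ does not depend on $t$ and its $x_1x_2$ entry is $1$.

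System (5) forces $\mu=sw$ with $st^4\|b\|^2=w^T\gamma$, and then determines $\alpha_L$. So $\mathcal Y$ is poised and

$$\mathrm m=(w^T\gamma)\,t^{-2}h+a,\qquad h=b^T\overline\phi_Q/\|b\|^2,$$

with $a$ affine. For fixed $\gamma$, the values $a(y^j)=\gamma_j-(w^T\gamma)h(z^j)$ do not depend on $t$. Hence $a$ and $\nabla a$ are $O(1/t)$ on $B$ as $t\to0$.

Let $\eta=\max_B|h|=\frac12\|\nabla^2h\|>0$. Taking canonical vectors for $\gamma$ in Lemma 3.3 gives $\lambda_j=(-1)^jt^{-2}h+O(1/t)$. The least admissible $\Lambda$ thus satisfies $\Lambda\sim\eta t^{-2}$. Now take $f=0$, $L=0$ and $\gamma=\kappa w$ with $\kappa>0$. Then $w^T\gamma=(p+1)\kappa$, and as $t\to0$,

$$\|\mathbf H\|\sim2K,\qquad\max_B|f-\mathrm m|\sim K,\qquad\max_B\|\nabla f-\nabla\mathrm m\|\sim2K.$$

## 4 Conclusions

The bounds of [7] for relaxed minimum Frobenius norm models all follow from identity (7), applied once to $\mathrm m-T$ and once to an affine function. No upper bound on $\delta$ is required. Table 1 compares the constants.

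| Quantity | Bound in [7] | This note |
|---|---|---|
| $\Vert\mathbf H\Vert$ | $4K\sqrt{2(q+1)}/c^2$ | $2K+2\kappa$ |
| $\Vert\hat{\mathbf L}_s^\dagger\Vert$ | $\Lambda\sqrt{2(n+1)}\,(p+1)$ | $\Lambda\sqrt p$ |
| $\lvert f-\mathrm m\rvert/\delta^2$ | order $K\Lambda(np)^{3/2}/c^2$ | $K+L/2$ |
| $\Vert\nabla f-\nabla\mathrm m\Vert/\delta$ | order $K\Lambda(np)^{3/2}/c^2$ | $3K+2\kappa+L$ |

*Table 1. Bounds on $B$, with $K=(p+1)\Lambda(\kappa+L/2)$ and $c=c(\delta_{\max})$.*

For the common choice $p=2n$, the error constants have order $n\Lambda$ instead of $n^4\Lambda^2$. The example in Remark 3.7 uses inexact data and large $\Lambda$. It does not settle whether the factor $p$ can be lowered for exact data or for $\Lambda$ close to one.
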